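\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{A Short Analysis of Piotr\'ow's\\ 3-Periodic Merging Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A periodic merging network combines two sorted sequences by applying the
same few stages of comparators again and again. For every $k\ge 3$,
Piotr\'ow constructed a 3-periodic network with $N=(2^k-2)(k-2)$ registers
that merges two sorted sequences, given in its odd and even registers, in
time $6k-15\le 6\log N$. His proof treats balanced and unbalanced inputs
separately and rests on a long case analysis. We give a short,
self-contained proof for the same networks and the same running time. It
represents the computation on a 0-1 input by $k-2$ integers and regroups
the comparators into rounds. The first rounds halve the ranges of these
integers, and the remaining ones perform an insertion sort.
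\end{abstract}

\section{Introduction}

Comparator networks are a basic model of data-oblivious parallel sorting
and merging \cite{k}. A network operates on registers that hold items of
a totally ordered set. A comparator $[i:j]$ leaves the smaller of the
items from registers $i$ and $j$ in $i$, and the larger one in $j$. A
stage is a set of comparators with pairwise disjoint registers, and the
running time is the number of stages executed. A $p$-periodic network
repeats a fixed list of $p$ stages, and one run through the list is called
a pass. If $p$ is constant, every register needs only a constant number of
links, which makes such networks attractive for hardware.

Batcher's networks \cite{b} merge in logarithmic time but are not
periodic. Dowd et al.\ \cite{dpsr} and Canfield and Williamson \cite{cw}
gave sorting networks of period $\log N$. Kuty{\l}owski, Lory\'s and
Oesterdiekhoff \cite{klo} showed that period 3 suffices to merge in time
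$12\log N$. Piotr\'ow \cite{p3} lowered this to $6\log N$ with networks
derived from the Canfield--Williamson sorter, and later extended them to
all periods $p\ge 4$ \cite{pp}.

The proof in \cite{p3} arranges the registers in a matrix and counts the
ones in its columns. It first handles \emph{balanced} inputs, in which all
pairs of opposite columns contain equally many ones. For these it assigns
an interval to each pair after each stage and verifies the assignment with
tables of cases. Any other input is then enclosed between two balanced
ones, and a further argument follows the elements that are still
misplaced. The analysis in \cite{pp} has the same plan, and we know of no
other proof.

In this paper, we prove the theorem of \cite{p3} using two observations.
First, exact balance is unnecessary. The totals of the pairs differ by at
most one, and this already forces the network to exchange pairs of column
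counts as indivisible units. One integer per pair therefore describes the
computation on every 0-1 input that has to be merged. Second, the
comparators can be regrouped into rounds in which these integers are
folded and then swept by one bubble-sort pass. Two short inductions on the
rounds finish the proof.

We take from \cite{p3} the networks, the column counts with their update
rule (Lemma~\ref{columns}), and the idea of folding differences into
shrinking intervals, used there for balanced inputs. Folding also appears
in Knuth's analysis of Batcher's method \cite[Sect.~5.2.2]{k}, and reading
a network along its diagonals is familiar from the insertion and bubble
networks \cite[Sect.~5.3.4]{k}. Everything we need is proved below.

\section{Periodic merging networks}

We recall the networks of \cite{p3} in matrix notation. Fix $k\ge 3$ and
let
\[
m=k-2,\qquad b=2m,\qquad n=2^{m+1}-1,\qquad
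g_j=2^{m+1-j}\quad(0\le j\le m).
\]
The registers are $1,\ldots,N_k$, where $N_k=nb$. Register $bi+u$ lies in
\emph{row} $i$ and \emph{column} $u$, where $0\le i<n$ and $1\le u\le b$.
For $1\le j\le m$, columns $j$ and $b+1-j$ form \emph{pair} $j$. For
columns $u\ne v$ and an integer $h\ge 0$ let
\[
D(u,v,h)=\{[bi+u:b(i+h)+v] : 0\le i<n-h\}.
\]

\begin{definition}
Define the sets of comparators $S_1,\ldots,S_{2m+1}$ by
\begin{align*}
S_1      &= D(b,1,1),\\
S_{2j}   &= D(j,\,b+1-j,\,g_j-1),              && j=1,\ldots,m,\\
S_{2j+1} &= D(j,\,j+1,\,0)\cup D(b-j,\,b+1-j,\,0), && j=1,\ldots,m.
\end{align*}
A pass of the network $M_k$ consists of the stages $T_1,T_2,T_3$, where
$T_t$ is the union of all $S_i$ with $i\equiv t\pmod 3$.
\end{definition}

The two parts of $S_{2m+1}$ coincide, so $S_{2m+1}=D(m,m+1,0)$. Pair $j$
is used only by $S_{2j-1}$, $S_{2j}$ and $S_{2j+1}$, hence each $T_t$ is
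indeed a stage. We number the steps of a computation from 1, so that $S_i$
is executed exactly at the steps $t\equiv i\pmod 3$. Every comparator of
$M_k$ is \emph{standard}, that is, it sends the minimum to the register
with the smaller number.

\begin{theorem}[Piotr\'ow \cite{p3}]\label{main}
Let $k\ge 3$. If the odd registers of the 3-periodic network $M_k$ hold a
sorted sequence and so do the even registers, then the whole content is
sorted after $2k-5$ passes. This takes $6k-15\le 6\log N_k$ steps, where
$N_k=(2^k-2)(k-2)$ is the number of registers.
\end{theorem}

\section{Proof of Theorem \ref{main}}

Call an input as in the theorem \emph{2-sorted}. By the usual zero-one
argument \cite{k}, it is enough to consider 0-1 inputs. Indeed, a
non-decreasing map into $\{0,1\}$ commutes with comparators and keeps an
input 2-sorted, and it can be chosen to separate any two outputs that are
out of order. From now on a \emph{state} is a 0-1 content of the
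registers, and $c_u$ is the number of ones in its column $u$.

\subsection{Reduction to Differences of Columns}

\begin{lemma}\label{columns}
If columns $u$ and $v$ are sorted, then $D(u,v,h)$ keeps them sorted and
replaces $(c_u,c_v)$ by $(\min(c_u,c_v+h),\,\max(c_u-h,c_v))$. In
particular, it preserves $c_u+c_v$ and replaces $\delta=c_u-c_v$ by
$\min(\delta,2h-\delta)$.
\end{lemma}
\begin{proof}
Pad both columns with zeros in the rows $i<0$ and ones in the rows
$i\ge n$, and let $i$ range over all integers in the definition of
$D(u,v,h)$. Each added comparator has a 0 at its minimum end or a 1 at its
maximum end, so it changes nothing. Comparator $i$ reads a 1 from column
$u$ iff $i\ge n-c_u$, and from column $v$ iff $i\ge n-c_v-h$. It writes a
1 to row $i$ of column $u$ iff both conditions hold, that is, iff
$i\ge n-\min(c_u,c_v+h)$. It writes a 1 to row $i+h$ of column $v$ iff at
least one holds, that is, iff $i+h\ge n-\max(c_u-h,c_v)$. \qed
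\end{proof}

For $1\le j\le m$ we describe pair $j$ by
\[
l_j=c_j,\qquad r_j=c_{b+1-j},\qquad s_j=l_j+r_j,\qquad e_j=l_j-r_j+1.
\]
Note that $|e_j|\le n+1=g_0$ in every state.

\begin{definition}
A state is \emph{regular} if all its columns are sorted and
$|s_i-s_j|\le 1$ for all $i,j$.
\end{definition}

In a regular state any two pairs are comparable, in the following sense:
\begin{equation}\label{comparable}
e_i\le e_j\quad\Longrightarrow\quad l_i\le l_j\ \text{ and }\ r_i\ge r_j.
\end{equation}
This holds because the even integers $2(l_j-l_i)=(e_j-e_i)+(s_j-s_i)$ and
$2(r_i-r_j)=(e_j-e_i)-(s_j-s_i)$ are both at least $-1$.

\begin{lemma}\label{ends}
(i) Every 2-sorted state is regular. (ii) A regular state with
$0\le e_1\le\cdots\le e_m\le 1$ is sorted.
\end{lemma}
\begin{proof}
(i) Let $u<v$ be columns of equal parity. The registers
$u,v,b+u,b+v,\ldots$ hold a sorted sequence, so $c_v-c_u\in\{0,1\}$.
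Each single column is sorted as well, since $b$ is even. Now let
$i<j\le m$, $i'=b+1-i$ and $j'=b+1-j$. Then $i<j<j'<i'$ and
\[
s_j-s_i=(c_j-c_i)-(c_{i'}-c_{j'})=(c_{j'}-c_i)-(c_{i'}-c_j).
\]
If $i$ and $j$ have equal parity, both brackets of the first expression
lie in $\{0,1\}$. Otherwise both brackets of the second one do.

(ii) By (\ref{comparable}), $e_m\le 1$ and $e_1\ge 0$ we have
\[
l_1\le\cdots\le l_m\le r_m\le\cdots\le r_1\le l_1+1,
\]
that is, $c_1\le\cdots\le c_b\le c_1+1$. As the columns are sorted, the
inequalities $c_u\le c_{u+1}$ show that each row is sorted, and
$c_b\le c_1+1$ shows that the last entry of a row is at most the first
entry of the next row. \qed
\end{proof}

To \emph{fold} a number $x$ at $g$ means to replace it by $\min(x,2g-x)$.
A fold at $g\ge 1$ never increases its argument, always returns at most
$g$, maps $[0,2g]$ into $[0,g]$, and fixes 0 and 1.

\begin{lemma}\label{action}
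Each $S_i$ maps regular states to regular states. Its only effect on
$(e_1,\ldots,e_m)$ is the following:
\begin{enumerate}
\item $S_1$ replaces $e_1$ by $|e_1|$;
\item $S_{2j}$ folds $e_j$ at $g_j$, for $1\le j\le m$;
\item $S_{2m+1}$ folds $e_m$ at $1$;
\item $S_{2j+1}$ sorts the two entries $(e_j,e_{j+1})$, for $1\le j<m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{columns}. The columns remain sorted. In the first
three cases the comparators join the two columns of one pair, so no sum
$s_j$ changes. For $S_1$ we have $h=1$, and $\delta=1-e_1$ becomes
$\min(1-e_1,1+e_1)=1-|e_1|$. For $S_{2j}$ we have $h=g_j-1$, and
$\delta=e_j-1$ becomes $\min(e_j,2g_j-e_j)-1$. The same calculation with
$h=0$ covers $S_{2m+1}$.

In the last case pair $j$ receives the counts
$(\min(l_j,l_{j+1}),\max(r_j,r_{j+1}))$, and pair $j+1$ receives the other
two. By (\ref{comparable}), the couples $(l_j,r_j)$ and
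$(l_{j+1},r_{j+1})$ stay in place if $e_j\le e_{j+1}$ and are exchanged
otherwise. Thus $(e_j,e_{j+1})$ gets sorted, and the sums are merely
permuted. \qed
\end{proof}

\subsection{Reduction to Rounds}

For $q\ge 1$, \emph{round} $q$ consists of the following executions of the
sets $S_i$, in the order listed. Those whose step number is less than 1
are omitted.
\begin{center}
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|l|l|}
\hline
Line & Set & Step & Effect\\ \hline
1 & $S_1$ & $3q-2$ & replace $e_1$ by $|e_1|$\\
2 & $S_{2j}$ for $j=1,\ldots,m$ & $3q-j$ & fold $e_j$ at $g_j$\\
3 & $S_{2j+1}$ for $j=m$ & $3q+1-j$ & fold $e_m$ at $1$\\
4 & $S_{2j+1}$ for $j=m-1,\ldots,1$ & $3q+1-j$ & sort $(e_j,e_{j+1})$\\
\hline
\end{tabular}
\end{center}
Round $q$ always contains line 1. It also contains every listed execution
with $j\le q+1$, because then $3q-j\ge 1$. In particular, nothing is
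omitted when $q\ge m$.

\begin{lemma}\label{rounds}
The first $2m-1$ passes of $M_k$ have the same effect as rounds
$1,\ldots,2m-1$ followed by some standard comparators.
\end{lemma}
\begin{proof}
Since $-j\equiv 2j\pmod 3$, every execution of a set $S_i$ by $M_k$
belongs to exactly one round. Round $q$ uses pair 1 in $S_1,S_2,S_3$, in
this order, at steps $3q-2$, $3q-1$, $3q$. It uses a pair $j\ge 2$ in
$S_{2j},S_{2j+1},S_{2j-1}$, in this order, at steps $3q-j$, $3q-j+1$,
$3q-j+2$, as far as these are positive. So, for each pair, the order given
by the rounds is the order in time. Executions on disjoint registers
commute, hence we may perform those of the first $3(2m-1)$ steps round by
round. They include all of rounds $1,\ldots,2m-1$, because round $q$ uses
no step later than $3q$. \qed
\end{proof}

\subsection{Analysis of Rounds}

We now run the rounds from a regular state. By Lemma~\ref{action}, the
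last column of the table describes what happens to $(e_1,\ldots,e_m)$. The
first lemma shows that each round brings one more entry into its range.

\begin{lemma}\label{halving}
After line 2 of round $q$ we have $0\le e_j\le g_j$ for
$1\le j\le\min(q,m)$.
\end{lemma}
\begin{proof}
We use induction on $q$. Line 2 folds each of these entries $e_j$ at
$g_j$, so it suffices to show that $0\le e_j\le 2g_j=g_{j-1}$ before that
line. For $j=1$ this follows from line 1 and $|e_1|\le g_0$.

Let $2\le j\le\min(q,m)$ and consider round $q-1$, which contains
$S_{2j}$, $S_{2j+1}$ and $S_{2j-1}$. After its line 2 we have
$0\le e_{j-1}\le g_{j-1}$ by induction, and $e_j\le g_j$ because $e_j$ has
just been folded. The next execution involving either entry is $S_{2j+1}$,
which leaves $e_{j-1}$ alone and cannot increase $e_j$. Then $S_{2j-1}$
puts the larger of the two entries at position $j$, so that
$0\le e_j\le g_{j-1}$. This position is not used again before line 2 of
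round $q$. \qed
\end{proof}

From round $m$ on, the network performs an insertion sort.

\begin{lemma}\label{insertion}
For $1\le i\le m$, after round $m-1+i$ the prefix $(e_1,\ldots,e_i)$ is a
sorted 0-1 sequence.
\end{lemma}
\begin{proof}
We use induction on $i$. Nothing is omitted from round $m-1+i$, and at its
start the possibly empty prefix $(e_1,\ldots,e_{i-1})$ is a sorted 0-1
sequence. Lines 1--3 fix the values 0 and 1, so they do not change this
prefix. By Lemma~\ref{halving}, after line 2 all entries are non-negative
and $e_m\le g_m=2$. Hence line 3 makes $e_m$ equal to 0 or 1. In line 4,
the executions with $j=m-1,\ldots,i$ bring $\min(e_i,\ldots,e_m)$, which
is 0 or 1, to position $i$. Those with $j=i-1,\ldots,1$ insert it into the
sorted prefix. \qed
\end{proof}

\subsection{Proof of Theorem \ref{main}}

A 2-sorted 0-1 input is regular by Lemma~\ref{ends}(i), and the state
remains regular by Lemma~\ref{action}. Lemma~\ref{insertion} with $i=m$
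gives $0\le e_1\le\cdots\le e_m\le 1$ after round $2m-1$, so the state is
then sorted by Lemma~\ref{ends}(ii). Standard comparators do not change a
sorted state. By Lemma~\ref{rounds}, the output of $2m-1=2k-5$ passes of
$M_k$ is therefore sorted. These passes take $6k-15$ steps, and
$6k-15\le 6\log N_k$ because $N_k\ge 2^{k-1}$. \qed

\section{Conclusions}

We have reproved that, for every $k\ge 3$, the network $M_k$ merges sorted
sequences given in its odd and even registers in $2k-5$ passes. The proof
also explains this number: $k-2$ rounds bring the differences into range,
$k-2$ rounds insert them, and the two phases share one round. It uses only
the regularity of the input, so the same number of passes sorts every
regular 0-1 input. We have not addressed the question from \cite{p3} of
whether a 3-periodic network can merge faster.

\begin{thebibliography}{9}

\bibitem{b}
Batcher, K.E.: Sorting networks and their applications. In: Proc.\ AFIPS
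Spring Joint Computer Conference, pp.~307--314 (1968)

\bibitem{cw}
Canfield, E.R., Williamson, S.G.: A sequential sorting network analogous
to the Batcher merge. Linear and Multilinear Algebra 29, 43--51 (1991)

\bibitem{dpsr}
Dowd, M., Perl, Y., Rudolph, L., Saks, M.: The periodic balanced sorting
network. J.~ACM 36(4), 738--757 (1989)

\bibitem{k}
Knuth, D.E.: The Art of Computer Programming, vol.~3: Sorting and
Searching, 2nd edn. Addison-Wesley (1998)

\bibitem{klo}
Kuty{\l}owski, M., Lory\'s, K., Oesterdiekhoff, B.: Periodic merging
networks. Theory of Computing Systems 31(5), 551--578 (1998)

\bibitem{p3}
Piotr\'ow, M.: Faster 3-periodic merging networks. arXiv:1401.0396 (2014).
Short version in: Proc.\ SPAA 2014, pp.~223--225

\bibitem{pp}
Piotr\'ow, M.: Faster small-constant-periodic merging networks.
arXiv:1409.1749 (2014)

\end{thebibliography}

\end{document}
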